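# CONVERGENCE ORDERS OF INEXACT PERTURBED NEWTON METHODS AT SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $q$-superlinear convergence and the $q$-orders $1+p$ of inexact perturbed Newton iterates have been characterized in terms of perturbations and residuals when the Jacobian at the solution is nonsingular [1]. We extend this characterization to singular solutions, isolated or not, using no higher derivatives at the iterates. Nonsingularity is replaced by the bound $\|F'(x_k)^{-1}\|=\mathcal O(\|x_k-x^*\|^{1-m})$ along the convergent sequence. Here $F^{(m)}$ is assumed continuous at $x^*$, and Hölder continuous there for the orders $1+p$. The residual must then match a correction depending on $F(x_k)$ and $F'(x_k)$, whose formula is determined by the Taylor polynomial of degree $m$ at $x^*$.

If the same bound holds on an open cone, as it does for some $m$ for every analytic mapping with $\det F'\not\equiv0$, we construct a rational correction depending on $F(x_k)$ alone. It applies to the sequences that are not tangent to a certain proper algebraic cone, and it also gives a local convergence theorem. The known characterization is the case $m=1$. Finally, we prove that tests of this kind cannot in general admit singular $F'(x_k)$, and cannot be chosen independently of $F$.

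**Key words:** nonlinear systems, inexact perturbed Newton methods, convergence orders, singular solutions, multiplicities, curve selection.

## 1 Introduction

Let $F$ be a mapping from an open subset of $\mathbb R^N$ to $\mathbb R^N$. We are concerned with the system $F(x)=0$, under the assumption that

**(C1)** $F(x^*)=0$ for some $x^*$.

The *inexact perturbed Newton method* of Cătinaş [1] allows errors in the Jacobians, in the function values and in the linear solver:

$$
\text{(IPN)}\qquad (F'(x_k)+\Delta_k)s_k=-F(x_k)+\delta_k+\hat r_k,\qquad x_{k+1}=x_k+s_k,\quad k=0,1,\dots
$$

Writing $F_k=F(x_k)$ and $F_k'=F'(x_k)$, the three errors combine into the residual of the exact Newton system,

$$
r_k:=F_k+F_k's_k=\delta_k+\hat r_k-\Delta_ks_k. \tag{1}
$$

If $F_k'+\Delta_k$ is nonsingular, the step can be eliminated:

$$
r_k=\Delta_k(F_k'+\Delta_k)^{-1}F_k+\big(I-\Delta_k(F_k'+\Delta_k)^{-1}\big)(\delta_k+\hat r_k). \tag{2}
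$$

The main theorem of [1] characterizes the convergence orders by the size of (2). It builds on the theorem of Dembo, Eisenstat and Steihaug [2]. These two models and the quasi-Newton model of Dennis and Moré [3] were later shown to be equivalent [4]. All these results require $F'(x^*)$ to be nonsingular, and the singular case is proposed for study in the conclusions of [1]. The extensions to generalized equations [5] assume strong subregularity, which for a smooth equation is again nonsingularity. Lee and Wright [6] have recently shown that the Dennis–Moré condition need not give superlinear convergence at degenerate solutions.

At singular solutions the literature mainly offers sufficient conditions. Linear convergence of exact and perturbed Newton iterations is known under regularity assumptions on higher derivatives [7], [8], and irregular singularities were examined in [9]. Fast convergence can be restored by deflation [10], [11], which evaluates higher derivatives, or, in corank one, by a homotopy endgame [12].

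The work closest to ours goes back to Schröder [13], who multiplied the scalar Newton step by the multiplicity of the root. Kravanja and Haegemans [14] extended this idea to analytic systems, with several constants in place of the multiplicity, and obtained quadratic convergence under additional assumptions. Example 5.2 shows that constants do not suffice in general.

We ask which perturbations and residuals produce a given convergence order when $F'(x^*)$ is singular. Theorem 3.2 answers this for convergent sequences whose inverse Jacobians grow at most polynomially, provided $F$ is correspondingly smooth. Theorem 3.3 gives explicit formulas in $F_k$ and $r_k$ alone, for sequences not tangent to an algebraic cone. Neither theorem restricts the corank or requires 2-regularity or an isolated solution, and we know of no earlier characterization in this generality. Unlike the test in [1], our tests depend on a Taylor polynomial of $F$ at $x^*$, so evaluating them requires that information. We prove that some dependence on $F$ is unavoidable.

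Section 2 constructs the corrections and gives a local convergence theorem. Section 3 contains the characterizations. Section 4 shows why restrictions are needed, and Section 5 treats some examples.

We use Euclidean norms and the induced operator norms, and $\sigma(A)$ is the smallest singular value of $A$. For $x\ne x^*$ we write

$$
e=x-x^*,\qquad t=\|e\|,\qquad v=e/t,
$$

with an index $k$ when $x=x_k$. The iterates are assumed different from $x^*$. Convergence is $q$-superlinear if $t_{k+1}=o(t_k)$, and of $q$-order at least $1+p$ if $t_{k+1}=\mathcal O(t_k^{1+p})$.

## 2 Convergence Results at Singular Solutions

For an integer $m\ge1$ we consider the following conditions:

**(C2$_m$)** $F$ is $m$ times differentiable near $x^*$, and $F^{(m)}$ is continuous at $x^*$;

**(C3$_m$)** there is a nonempty open cone $U$ such that $F'(x)$ is nonsingular and $\|F'(x)^{-1}\|=\mathcal O(t^{1-m})$ as $e\to0$ in $U$.

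For $m=1$ these are the classical conditions, since (C3$_1$) then means that $F'(x^*)$ is nonsingular. Suppose next that $F$ is infinitely differentiable and that the Taylor series of $\det F'$ at $x^*$ is nonzero, with lowest-order form $J$ of degree $\nu$. Cramer's rule gives (C3$_{\nu+1}$) on the cone $|J(e)|>c\,t^\nu$, for small $c>0$. In particular, every analytic $F$ with $\det F'\not\equiv0$ near $x^*$ satisfies both conditions for some $m$.

Under (C1) and (C2$_m$), let $T$ be the Taylor polynomial of degree $m$ of $e\mapsto F(x^*+e)$, and let $R(e)=F(x^*+e)-T(e)$. Put

$$
\omega(t)=t+\sup_{\|x-x^*\|\le t}\|F^{(m)}(x)-F^{(m)}(x^*)\|.
$$

Then $\omega(t)\to0$ as $t\to0$. If $F^{(m)}$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$, then $\omega(t)=\mathcal O(t^p)$. Repeated use of the mean value inequality gives

$$
\|R(e)\|\le\omega(t)t^m,\qquad \|R'(e)\|\le\omega(t)t^{m-1}. \tag{3}
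$$

### 2.1 A correction depending on $F(x)$ and $F'(x)$

Near a singular solution, $F$ may take the same value at several points. We first show that the value and the Jacobian together separate the points where the Jacobian is nonsingular. The argument along arcs is in the manner of Bochnak and Łojasiewicz [15].

We use the curve selection lemma [16, Lemma 3.1]. It states that if $0$ lies in the closure of a set $W$ defined by finitely many strict polynomial inequalities, then there is an analytic curve $\varphi$ with $\varphi(0)=0$ and $\varphi(\tau)\in W$ for small $\tau>0$.

**Lemma 2.1.** *For every polynomial mapping $T:\mathbb R^N\to\mathbb R^N$ there exist $\varepsilon_0,C_0>0$ such that, for $\|a\|,\|b\|\le\varepsilon_0$,*

$$
\sigma(T'(a))\,\|a-b\|\le C_0\big(\|T(a)-T(b)\|+\|b\|\,\|T'(a)-T'(b)\|\big). \tag{4}
$$

*Proof.* Let $W$ be the set of triples $(a,b,\mu)$ with $\mu>0$ and

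$$
\|T(a)-T(b)\|^2+\|b\|^2\|T'(a)-T'(b)\|_F^2<\mu^2\sigma(T'(a))^2\|a-b\|^2, \tag{5}
$$

where $\|\cdot\|_F$ is the Frobenius norm. Inequality (5) says that a symmetric matrix with polynomial entries is positive definite. By Sylvester's criterion, $W$ is therefore defined by strict polynomial inequalities.

If the lemma is false, $0$ lies in the closure of $W$. We then obtain an analytic curve $(a(\tau),b(\tau),\mu(\tau))$ which vanishes at $\tau=0$ and lies in $W$ for $\tau>0$. Differentiation gives

$$
T'(a)(\dot a-\dot b)=\frac{d}{d\tau}\big(T(a)-T(b)\big)-\big(T'(a)-T'(b)\big)\dot b .
$$

An analytic curve $\varphi\not\equiv0$ that vanishes at $0$ to order $n\ge1$ satisfies $\|\tau\dot\varphi\|=(n+o(1))\|\varphi\|$. We multiply the above identity by $\tau$ and apply this fact to $a-b$, $T(a)-T(b)$ and $b$; a curve that vanishes identically contributes nothing. It follows that (4) holds along the curve, with some constant, for small $\tau$. This contradicts (5), because $\mu(\tau)\to0$. $\square$

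For a vector $y$ and a matrix $A$, let $E(y,A)$ be any minimizer of

$$
\|T(z)-y\|+\|z\|\,\|T'(z)-A\|\qquad\text{over }\|z\|\le\varepsilon_0. \tag{6}
$$

The function $E$ is chosen from $T$ alone. It involves neither the position of $x^*$ nor the remainder $R$.

**Proposition 2.1.** *Assume (C1) and (C2$_m$). Let $x$ be close to $x^*$, with $F'(x)$ nonsingular and*

$$
\gamma:=\omega(t)\,t^{m-1}\|F'(x)^{-1}\|\le\frac1{2(1+C_0)}.
$$

*Then $\|E(F(x),F'(x))-e\|\le 8C_0\gamma t$.*

*Proof.* Put $\rho=\omega(t)t^{m-1}$ and $z=E(F(x),F'(x))$. By (3), the expression (6) is at most $2\rho t$ at $e$, and hence also at $z$. Using (3) again,

$$
\|T(e)-T(z)\|+\|z\|\,\|T'(e)-T'(z)\|\le3\rho t+\rho\|z\|\le4\rho t+\rho\|z-e\|.
$$

Moreover, $\sigma(T'(e))\ge\sigma(F'(x))-\rho=\rho(\gamma^{-1}-1)$. Lemma 2.1 with $a=e$ and $b=z$ now gives

$$
(1-\gamma-C_0\gamma)\|z-e\|\le4C_0\gamma t,
$$

and the factor on the left is at least $1/2$. $\square$

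### 2.2 A correction depending on $F(x)$ alone

For a nonzero polynomial $f$, let $\operatorname{ord}f$ be the least degree of its monomials. The homogeneous part of that degree is the *initial form* of $f$. We set $\operatorname{ord}0=\infty$.

The next lemma replaces an equation by an algebraic relation among initial forms. This device is familiar from MacLane's key polynomials [17], and measuring progress by a Jacobian determinant is related to the estimates of Shestakov and Umirbaev [18]. We use the Jacobian criterion [19, §3.10]: $N$ real polynomials in $N$ variables are algebraically independent if and only if their Jacobian determinant is not identically zero.

**Lemma 2.2.** *Let $T:\mathbb R^N\to\mathbb R^N$ be polynomial, with $T(0)=0$ and $\det T'\not\equiv0$. There is a polynomial mapping $g=(g_1,\dots,g_N)$ with $g(0)=0$ such that the initial forms $H_i$ of $g_i\circ T$ satisfy $\det H'\not\equiv0$.*

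*Proof.* Call $g$ admissible if $g(0)=0$ and $P=g\circ T$ satisfies $\det P'\not\equiv0$. The identity is admissible. For admissible $g$, put $d_i=\operatorname{ord}P_i\ge1$ and

$$
n(g)=\operatorname{ord}\det P'-\sum_{i}(d_i-1).
$$

The polynomial $\det P'$ has no terms of degree below $\sum(d_i-1)$, and its part of that degree is $\det H'$. Thus $n(g)$ is a nonnegative integer, which is zero exactly when $\det H'\not\equiv0$.

Suppose that $n(g)>0$. Choose a nonzero polynomial $Q$ of least degree with $Q(H)=0$, and give its $i$-th variable the weight $d_i$. Each weighted homogeneous part of $Q$ is again a relation, so we may take $Q$ weighted homogeneous, of weight $w\ge1$. Choose $i$ with $\partial_iQ\ne0$. By minimality, $(\partial_iQ)(H)\ne0$. Therefore

$$
\operatorname{ord}\,(\partial_iQ)(P)=w-d_i,\qquad \operatorname{ord}Q(P)\ge w+1.
$$

Replace $g_i$ by $Q(g)$. This multiplies $\det P'$ by $(\partial_iQ)(P)$, so the new mapping is admissible. The order of the determinant increases by $w-d_i$, while $d_i$ increases by at least $w+1-d_i$. Hence $n(g)$ decreases by at least one, and the process ends after at most $\operatorname{ord}\det T'$ replacements. $\square$

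Assume now (C1), (C2$_m$) and (C3$_m$). By (3) and the Banach perturbation lemma,

$$
\|T'(e)^{-1}\|=\mathcal O(t^{1-m})\qquad\text{as }e\to0\text{ in }U, \tag{7}
$$

so Lemma 2.2 applies. Fix any $g$ with the property stated there, let $d_i=\deg H_i$, and define

$$
M=\operatorname{diag}(d_i),\qquad V(y)=g'(y)^{-1}Mg(y),\qquad |y|_g=\max_i|g_i(y)|^{1/d_i},
$$

$$
Z=\{z\in\mathbb R^N:\det H'(z)=0\}.
$$

The mapping $V$ is rational. The set $Z$ is empty or a proper algebraic cone, so it meets the unit sphere in a set of measure zero. For $N=1$ we may take $V(y)=d_1y$, which is Schröder's correction. For $m=1$ we take $g(y)=y$, and then $M=I$, $V(y)=y$ and $Z=\emptyset$.

Although the $d_i$ may exceed $m$, no further smoothness is needed to pass from $T$ to $F$.

**Lemma 2.3.** *Let $G=g\circ F$, $D_t=\operatorname{diag}(t^{d_i})$ and $A(x)=tD_t^{-1}G'(x)$. As $x\to x^*$, uniformly in all directions,*

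$$
D_t^{-1}G(x)=H(v)+\mathcal O(\omega(t)),\qquad A(x)=H'(v)+\mathcal O(\omega(t)), \tag{8}
$$

$$
D_t^{-1}\big(G'(x)e-MG(x)\big)=\mathcal O(\omega(t)),\qquad D_t^{-1}g'(F(x))=\mathcal O(t^{-m}). \tag{9}
$$

*Proof.* Let $q$ be a polynomial with $\operatorname{ord}(q\circ T)\ge l$, where $l$ is an integer. By (7),

$$
q'(T(e))=(q\circ T)'(e)\,T'(e)^{-1}=\mathcal O(t^{l-m})\qquad\text{in }U.
$$

A nonzero form cannot vanish on an open cone. Consequently $\operatorname{ord}((\partial_jq)\circ T)\ge l-m$ for every $j$. By induction, the polynomial $q_\beta=(\partial^\beta g_i)\circ T/\beta!$ has order at least $d_i-m|\beta|$ for each multi-index $\beta$.

Taylor's formula for $g_i$ is the finite sum

$$
G_i(x)=\sum_\beta q_\beta(e)R(e)^\beta .
$$

By (3), each term with $\beta\ne0$ is $\mathcal O(\omega(t)t^{d_i})$, and its derivative is $\mathcal O(\omega(t)t^{d_i-1})$. The term $q_0$ differs from $H_i$ by a polynomial of order at least $d_i+1$. Since $t\le\omega(t)$, this proves (8).

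The first relation in (9) follows from (8) and Euler's identity $H'(v)v=MH(v)$. The second follows from the same Taylor expansion, applied to $\partial_jg_i$. $\square$

**Proposition 2.2.** *Assume (C1), (C2$_m$) and (C3$_m$), and let $\mathcal K$ be a compact set of unit vectors disjoint from $Z$. There exists $C>0$ such that, for small $t$ and $v\in\mathcal K$, the matrices $F'(x)$ and $g'(F(x))$ are nonsingular and*

$$
\|F'(x)^{-1}V(F(x))-e\|\le C\omega(t)t,\qquad \|F'(x)^{-1}\|\le Ct^{1-m},\qquad C^{-1}t\le|F(x)|_g\le Ct .
$$

*Proof.* By (8), $A(x)$ has a uniformly bounded inverse. Hence both factors of $G'(x)=g'(F(x))F'(x)$ are nonsingular, and $G'(x)^{-1}=tA(x)^{-1}D_t^{-1}$. The first two estimates follow from (9), because

$$
F'(x)^{-1}V(F(x))=G'(x)^{-1}MG(x),\qquad F'(x)^{-1}=G'(x)^{-1}g'(F(x)).
$$

On $\mathcal K$ we have $MH(v)=H'(v)v\ne0$. The last estimate therefore follows from (8). $\square$

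### 2.3 Local convergence

Put

$$
s_k^*=-(F_k')^{-1}V(F_k),\qquad u_k=(F_k')^{-1}\big(r_k-F_k+V(F_k)\big)=s_k-s_k^* .
$$

In the following theorem the upper bound is a forcing condition. The other two requirements keep the iterates away from $Z$.

**Theorem 2.1.** *Assume (C1), (C2$_m$) and (C3$_m$). Let $\mathcal K$ be a compact set of unit vectors disjoint from $Z$, and let $0<\eta<\tau<1$. There exist $\varepsilon,\Gamma>0$ with the following property. Suppose that $t_0\le\varepsilon$, $v_0\in\mathcal K$, and that the IPN steps satisfy*

$$
\Gamma\omega(t_k)\|s_k^*\|\le\|u_k\|\le\eta\|s_k^*\|,\qquad u_k/\|u_k\|\in\mathcal K,\qquad k=0,1,\dots
$$

*Then each $s_k^*$ is well defined, the $v_k$ remain in a compact set disjoint from $Z$, and*

$$
t_{k+1}\le\tau t_k,\qquad t_{k+1}\le2\|u_k\|,\qquad k=0,1,\dots
$$

*Proof.* Choose $\alpha\in(0,1/2)$ so small that $(1+\alpha)^2\eta\le\tau$ and that the set $\mathcal K'$ of unit vectors within distance $2\alpha$ of $\mathcal K$ misses $Z$. Let $C$ be the constant of Proposition 2.2 for $\mathcal K'$. Take $\Gamma=2C/\alpha$, and take $\varepsilon$ in the range of that proposition with $C\omega(\varepsilon)\le\alpha$.

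Suppose that $t_k\le\varepsilon$ and $v_k\in\mathcal K'$. Then $\|e_k+s_k^*\|\le C\omega(t_k)t_k$, and so $t_k/2\le\|s_k^*\|\le(1+\alpha)t_k$. Since $e_{k+1}-u_k=e_k+s_k^*$,

$$
\|e_{k+1}-u_k\|\le2C\omega(t_k)\|s_k^*\|\le\alpha\|u_k\|.
$$

Thus $e_{k+1}\neq0$, $v_{k+1}\in\mathcal K'$, and $t_{k+1}\le(1+\alpha)\|u_k\|\le\tau t_k$. The result follows by induction. $\square$

**Corollary 2.1.** *In Theorem 2.1, suppose also that $F^{(m)}$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$, and fix $\bar v\in\mathcal K$. For every sufficiently large $\Lambda$, the iteration*

$$
x_{k+1}=x_k+s_k^*+\Lambda\|s_k^*\|^{1+p}\,\bar v
$$

*converges to $x^*$ with $q$-order at least $1+p$, whenever $v_0\in\mathcal K$ and $t_0$ is small enough.*

*Proof.* This is an IPN method with $u_k=\Lambda\|s_k^*\|^{1+p}\bar v$. In the induction above we have $\omega(t_k)=\mathcal O(t_k^p)$ and $t_k/2\le\|s_k^*\|\le2t_k\le 2t_0$. The lower bound on $\|u_k\|$ therefore holds for large $\Lambda$, and the upper bound then holds for small $t_0$. Finally, $t_{k+1}\le2\|u_k\|=\mathcal O(t_k^{1+p})$. $\square$

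## 3 Convergence Orders at Singular Solutions

The result to be extended is the following, with $r_k$ given by (2).

**Theorem 3.1.** [1, Th. 3.2] *Assume (C1) and (C2$_1$). Suppose that $F'(x^*)$ and all the matrices $F_k'+\Delta_k$ are nonsingular, and that the IPN iterates converge to $x^*$. The convergence is $q$-superlinear if and only if $\|r_k\|=o(\|F_k\|)$. If $F'$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$, the $q$-order is at least $1+p$ if and only if $\|r_k\|=\mathcal O(\|F_k\|^{1+p})$.*

Our first characterization makes no assumption on $F'(x^*)$ or on the directions of approach. Here and below, $r_k$ is given by (1), or by (2) when $F_k'+\Delta_k$ is nonsingular.

**Theorem 3.2.** *Assume (C1) and (C2$_m$). Let the IPN iterates converge to $x^*$, with $F_k'$ nonsingular and*

$$
\gamma_k:=\omega(t_k)\,t_k^{m-1}\|(F_k')^{-1}\|\to0 .
$$

*Put $c_k=F_k-F_k'E(F_k,F_k')$. Then the convergence is $q$-superlinear if and only if*

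$$
\|(F_k')^{-1}(r_k-c_k)\|=o(\|s_k\|)\qquad\text{as }k\to\infty. \tag{10}
$$

*If $\gamma_k=\mathcal O(t_k^p)$ for some $p>0$, then the $q$-order is at least $1+p$ if and only if*

$$
\|(F_k')^{-1}(r_k-c_k)\|=\mathcal O(\|s_k\|^{1+p})\qquad\text{as }k\to\infty. \tag{11}
$$

*In particular, suppose that $\|(F_k')^{-1}\|=\mathcal O(t_k^{1-m})$. Then the first equivalence holds, and so does the second if $F^{(m)}$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$.*

*Proof.* By (1), $(F_k')^{-1}(r_k-c_k)=s_k+E(F_k,F_k')$. Proposition 2.1 therefore gives

$$
(F_k')^{-1}(r_k-c_k)=e_{k+1}+\mathcal O(\gamma_kt_k). \tag{12}
$$

If $t_{k+1}=o(t_k)$, then $\|s_k\|/t_k\to1$, and (12) implies (10). Conversely, (10) and (12) give $t_{k+1}=o(t_k+t_{k+1})$, which means $t_{k+1}=o(t_k)$.

Since $s_k\to0$, each side of the second equivalence implies superlinear convergence, and hence $\|s_k\|/t_k\to1$. That equivalence then follows from (12) and $\gamma_kt_k=\mathcal O(t_k^{1+p})$. The final assertion follows from $\gamma_k=\mathcal O(\omega(t_k))$. $\square$

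**Remark 3.1.** Suppose that $F$ is infinitely differentiable and $\|(F_k')^{-1}\|=\mathcal O(t_k^{-\kappa})$ for some $\kappa\ge0$. Then $\gamma_k=\mathcal O(t_k^{m-\kappa})$. By taking $m\ge\kappa+p$ we characterize every order $1+p$, including the orders above two.

Away from $Z$ the test becomes explicit, and it uses the same data as Theorem 3.1, namely $F_k$ and $r_k$.

**Theorem 3.3.** *Assume (C1), (C2$_m$) and (C3$_m$). Let the IPN iterates converge to $x^*$, with no limit point of $(v_k)$ in $Z$. Put*

$$
w_k=g'(F_k)(r_k-F_k)+Mg(F_k).
$$

*Then the convergence is $q$-superlinear if and only if*

$$
|w_k^{(i)}|=o\big(|F_k|_g^{\,d_i}\big),\qquad i=1,\dots,N. \tag{13}
$$

*If $F^{(m)}$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$, then the $q$-order is at least $1+p$ if and only if*

$$
|w_k^{(i)}|=\mathcal O\big(|F_k|_g^{\,d_i+p}\big),\qquad i=1,\dots,N. \tag{14}
$$

*With $t_k$ in place of $|F_k|_g$, conditions (13) and (14) remain necessary without any assumption on $(v_k)$.*

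*Proof.* By (1), $w_k=G'(x_k)s_k+MG(x_k)$. Substituting $s_k=e_{k+1}-e_k$ and using (9), we obtain

$$
D_{t_k}^{-1}w_k=A(x_k)\frac{e_{k+1}}{t_k}+\mathcal O(\omega(t_k)). \tag{15}
$$

By (8), the matrices $A(x_k)$ are bounded for any convergent sequence, which proves the last assertion. If $(v_k)$ has no limit point in $Z$, their inverses are also bounded for large $k$. In that case $|F_k|_g$ is comparable to $t_k$, by Proposition 2.2. Both equivalences now follow from (15). $\square$

**Remark 3.2.** For $m=1$ we have $Z=\emptyset$, $d_i=1$, $w_k=r_k$ and $|F_k|_g=\|F_k\|_\infty$, so Theorem 3.3 contains Theorem 3.1. Relations (12) and (15) concern a single step and do not restrict the direction of $x_{k+1}-x^*$.

We can now give sufficient magnitudes for the separate errors.

**Corollary 3.1.** *Assume (C1) and (C2$_m$). Let the IPN iterates converge to $x^*$, with $\|(F_k')^{-1}\|=\mathcal O(t_k^{1-m})$, and let $c_k$ be as in Theorem 3.2. If*

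$$
\|\Delta_k\|=o(t_k^{m-1}),\qquad \|\delta_k-c_k\|+\|\hat r_k\|=o(t_k^m),
$$

*then the convergence is $q$-superlinear. If $F^{(m)}$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$ and*

$$
\|\Delta_k\|=\mathcal O(t_k^{m-1+p}),\qquad \|\delta_k-c_k\|+\|\hat r_k\|=\mathcal O(t_k^{m+p}),
$$

*then the $q$-order is at least $1+p$. Under the hypotheses of Theorem 3.3, the same statements hold with $c_k=F_k-V(F_k)$.*

*Proof.* We have $r_k-c_k=(\delta_k-c_k)+\hat r_k-\Delta_ks_k$. Under the first set of bounds, (12) gives $t_{k+1}=o(t_k)+o(\|s_k\|)$, and hence superlinear convergence. Under the second set it then gives $t_{k+1}=\mathcal O(t_k^{1+p})$.

For $c_k=F_k-V(F_k)$, Proposition 2.2 supplies both the bound on $(F_k')^{-1}$ and relation (12), with $\omega(t_k)$ in place of $\gamma_k$. $\square$

These exponents cannot be lowered. For $N=1$ and $F(x)=x^m$, Theorem 3.2 shows that each of the three bounds is necessary when the other two errors vanish.

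## 4 Necessity of the Restrictions

By a *test* we mean an arbitrary nonnegative function $\Psi$ of $F_k,F_k',\Delta_k,\delta_k,\hat r_k$. We call it *valid on* a set $\Omega$ if, for every IPN sequence in $\Omega\setminus\{x^*\}$ that converges to $x^*$ and has $F_k'+\Delta_k$ nonsingular, the convergence is $q$-superlinear exactly when the values of $\Psi$ tend to zero.

Any step $s$ from $a$ to $b$ is an IPN step, with $\Delta=I-F'(a)$, $\delta=s+F(a)$ and $\hat r=0$. Let $\Psi[a,b]$ be the corresponding value of the test. It depends only on $F(a)$, $F'(a)$ and $b-a$.

**Lemma 4.1.** *Let $\Psi$ be valid on $\Omega$, and let $a_j,b_j\in\Omega\setminus\{x^*\}$ tend to $x^*$. Then $\Psi[a_j,b_j]\to0$ if and only if $\|b_j-x^*\|=o(\|a_j-x^*\|)$.*

*Proof.* Suppose that one of the two properties holds and the other fails. Pass to a subsequence on which the failing quantity stays away from zero, and thin it so that $\|a_{j+1}-x^*\|\le\|b_j-x^*\|/j$. Consider the sequence $a_1,b_1,a_2,b_2,\dots$

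If $\|b_j-x^*\|=o(\|a_j-x^*\|)$, this sequence is superlinear but fails the test. This contradiction proves the "if" part.

In the other case, the "if" part gives $\Psi[b_j,a_{j+1}]\to0$. The sequence then passes the test without being superlinear, which is again a contradiction. $\square$

We write $x=(\xi,\zeta)$ when $N=2$.

**Proposition 4.1.**

(a) *If $F'$ is singular at points $a_j\ne x^*$ tending to $x^*$, then no test depending only on $F_k,F_k',r_k$ is valid on a neighborhood of $x^*$.*

(b) *For $F(\xi,\zeta)=(\xi,(\zeta^2-\xi^2)^2)$, no test at all is valid on a neighborhood of $0$.*

(c) *No single test is valid on $\Omega=\{|\zeta|\ge|\xi|\}$, at the solution $0$, for all the mappings*

$$
F^\kappa=(\xi,\ \zeta^2+\kappa\xi),\qquad \tilde F^\kappa=(\xi,\ \tfrac12\zeta^2+\xi^2+\kappa\xi),\qquad\kappa\in\mathbb R .
$$

*Proof.* (a) Put $\rho_j=\|a_j-x^*\|$, and choose a unit vector $z_j\in\ker F'(a_j)$ and a point $b_j$ with $\|b_j-x^*\|=\rho_j^2$. The steps from $a_j$ to $b_j$ and to $b_j+\rho_jz_j$ have the same residual. Only the first has an error ratio tending to zero, which contradicts Lemma 4.1.

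(b) The values of $F$ and $F'$ agree at $(h,h)$ and $(h,-h)$. The step $(h^2-h,-h)$ leads from these points to $(h^2,0)$ and $(h^2,-2h)$, respectively. Letting $h\downarrow0$ contradicts Lemma 4.1.

(c) The mapping $F^\kappa$ at $(h,h)$ and the mapping $\tilde F^{\kappa-2h}$ at $(h,2h)$ have the same value $(h,h^2+\kappa h)$. They also have the same Jacobian, with rows $(1,0)$ and $(\kappa,2h)$. The step $(h^2-h,h^2-h)$ leads to $(h^2,h^2)$ and $(h^2,h+h^2)$, respectively, and all four points lie in $\Omega$. Let $\psi(\kappa,h)$ be the common value of the test.

By Lemma 4.1, for every $\kappa$,

$$
\lim_{h\downarrow0}\psi(\kappa,h)=0,\qquad \liminf_{h\downarrow0}\psi(\kappa+2h,h)>0 .
$$

We conclude by a counting argument, as in Bagemihl's theorem on ambiguous points [20]. For each $\kappa$ there are positive rationals $\alpha,h_0$ such that

$$
\psi(\kappa,h)<\alpha\le\psi(\kappa+2h,h)\qquad\text{for }0<h<h_0 .
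$$

Uncountably many $\kappa$ share one pair $(\alpha,h_0)$. Two of them satisfy $0<\kappa-\kappa'<2h_0$. For $h=(\kappa-\kappa')/2$ we obtain

$$
\psi(\kappa,h)<\alpha\le\psi(\kappa'+2h,h)=\psi(\kappa,h),
$$

a contradiction. $\square$

Parts (a) and (b) show that singular matrices $F_k'$ cannot be admitted in general. In part (c), each mapping satisfies the hypotheses of Theorems 3.2 and 3.3 for convergent sequences in $\Omega$, with $m=2$ and $Z=\{\zeta=0\}$. Thus the test must depend on $F$ even for quadratic mappings of the plane.

## 5 Examples

**Example 5.1** (2-regular solutions). Assume (C1) and (C2$_2$), with $F''$ Hölder continuous at $x^*$ with exponent $p$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $F'(x^*)$. Suppose that

$$
B(v)=F'(x^*)+\Pi F''(x^*)[v,\cdot]
$$

is nonsingular for some $v$. Since $(I-\Pi)F'(x)+t^{-1}\Pi F'(x)=B(v)+o(1)$, condition (C3$_2$) holds. We may take $g$ linear, with $d_i\in\{1,2\}$, $V(y)=y+\Pi y$ and $Z=\{v:\det B(v)=0\}$.

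Put $\phi_k=\|(I-\Pi)F_k\|+\|\Pi F_k\|^{1/2}$. A convergent sequence with no limiting direction in $Z$ has $q$-order at least $1+p$ if and only if

$$
\|(I-\Pi)r_k\|=\mathcal O(\phi_k^{1+p}),\qquad \|\Pi(r_k+F_k)\|=\mathcal O(\phi_k^{2+p}).
$$

This includes nonisolated solutions, such as the origin for $F=(\xi,\xi\zeta)$.

**Example 5.2** (a nonlinear correction is needed). Let $F=(\xi^2,\xi^3+\zeta^4)$, so that $m=4$. The initial forms $\xi^2$ and $\xi^3$ are algebraically dependent. One step of Lemma 2.2 gives

$$
g(y)=(y_1,\ y_2^2-y_1^3),\qquad H=(\xi^2,\ 2\xi^3\zeta^4),\qquad (d_1,d_2)=(2,7),\qquad Z=\{\xi\zeta=0\}.
$$

Write $y=F_k$ and $r=r_k$. A convergent sequence with no limiting direction on the axes has $q$-order at least two if and only if

$$
r_1+y_1=\mathcal O(|y|_g^3),\qquad 2y_2r_2-3y_1^2r_1+5y_2^2-4y_1^3=\mathcal O(|y|_g^8).
$$

No constant matrix $B$ can play the role of $V$. Indeed, suppose that $n=F'(x)^{-1}BF(x)$ equals $e+o(t)$ on an open cone avoiding the axes. The first row of $F'(x)n=BF(x)$ forces $B_{11}=2$ and $n_1=\xi+B_{12}(\xi^3+\zeta^4)/(2\xi)$. The second row becomes

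$$
3\xi^3+\tfrac32B_{12}\xi^4+4\zeta^4+o(t^4)=B_{21}\xi^2+B_{22}(\xi^3+\zeta^4).
$$

The cubic terms require $B_{22}=3$, whereas the quartic terms require $B_{22}=4$.

**Example 5.3** (an irregular singularity). Let $F=(\tfrac{29}{16}\xi^3-2\xi\zeta,\ \zeta-\xi^2)$, the example of Griewank and Osborne [9]. Theorem 3.3 applies with $m=2$, $g(y)=y$, $(d_1,d_2)=(2,1)$ and $Z=\{\zeta=0\}$. The correction away from $Z$ is $F_k-V(F_k)=(-F_k^{(1)},0)$.

Here $Z$ is the null space of $F'(0)$. Sequences tangent to it are covered by Theorem 3.2 with $m=3$, provided that

$$
|\det F_k'|=|\tfrac{23}{16}\xi_k^2-2\zeta_k|\ge c\,t_k^2\qquad\text{for some }c>0 .
$$

The identity $F'(x)(\xi,2\zeta)=(3F^{(1)},2F^{(2)})$ makes the test explicit when also $\zeta_k=\mathcal O(\xi_k^2)$. In that case $c_k=(-2F_k^{(1)},-F_k^{(2)})$ satisfies (12) with remainder $\mathcal O(t_k^2)$. The explicit correction thus changes with the way the iterates approach the solution.

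## 6 Conclusions

The characterization of convergence orders by perturbations and residuals extends to singular solutions once a correction is subtracted from the residual. For sufficiently smooth mappings, polynomial growth of the inverse Jacobians along the iterates takes the place of nonsingularity at the solution. Under (C3$_m$) and away from an algebraic cone, the correction is a rational function of $F(x_k)$, obtained by finitely many polynomial substitutions.

The corrections are built from a Taylor polynomial at the solution, and Section 4 shows that they cannot be independent of $F$. We have not studied how to estimate them during the iteration. Nor have we determined whether the growth condition in Theorem 3.2 is the weakest possible for a given $m$.
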